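# A Dichotomy Theorem for Diagram Chasing over a Quiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines over which quivers a basic form of diagram chasing can be automated. We consider implications whose hypotheses and conclusion either compare subobjects built from a diagram by images, preimages, sums and intersections, or assert that a subdiagram commutes. Their validity in all abelian categories is decidable in polynomial time when every connected component of the quiver is a cycle or has Dynkin type $\mathsf A_n$, $\mathsf D_n$ or $\mathsf E_6$. It is undecidable for every other finite quiver, including those of types $\mathsf E_7$ and $\mathsf E_8$, which have finitely many indecomposable representations over each field. We also determine the quivers over which it suffices to check such implications on vector spaces.

**Keywords:** diagram chasing, abelian categories, decidability, quiver representations, modular lattices

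## 1 Introduction

Many lemmas of homological algebra start from a few morphisms in an abelian category, form kernels, images and subquotients, and assert that some induced morphism exists, is injective, is surjective, or fits in an exact sequence. The diagram drawn in the proof can be large even when the initial data are small. For instance, the whole diagram of the snake lemma is generated by three morphisms

$$\bullet\xrightarrow{\ f\ }\bullet\xrightarrow{\ g\ }\bullet\xrightarrow{\ h\ }\bullet$$

with $hgf=0$ [26]. The connecting morphism $\ker(hg)/\operatorname{im}f\to\ker h/\operatorname{im}(gf)$ is induced by $g$. Exactness at its source comes down to the inclusion $g^{-1}(\operatorname{im}gf)\subseteq\ker g+\operatorname{im}f$.

With a view to mechanizing such proofs, Mahboubi and Piquerez [24] introduced a first-order language whose sorts are finite quivers. They proved that implications between commutativity conditions are decidable over acyclic quivers. With exactness conditions, no algorithm can handle all diagrams, by a theorem of Hutchinson [18]. The present article asks over *which* quivers an algorithm exists, when arbitrarily many auxiliary subobjects may be formed.

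**Definition 1 (Chase problem).** Let $Q$ be a finite quiver. The *terms* at its vertices are generated by the following rules.

- At each vertex, $0$ and $1$ are terms.
- If $t$ and $s$ are terms at $v$, so are $t\wedge s$ and $t\vee s$.
- Let $a\colon u\to v$ be an arrow. If $t$ is a term at $u$, then $at$ is a term at $v$. If $s$ is a term at $v$, then $a^{-1}s$ is a term at $u$.

Let $D$ be a diagram over $Q$ in an abelian category, not assumed to commute. A term $t$ at $v$ denotes a subobject $t(D)$ of $D_v$: the operations are read as zero, the whole object, intersection, sum, image and preimage.

An *atom* is either an inclusion $t\le s$ between terms at the same vertex, or the assertion that the restriction of $D$ to a given subquiver commutes. A *chase statement* is an implication from a finite conjunction of atoms to an atom. It is *valid* if it holds for all diagrams over $Q$ in all abelian categories. The *chase problem* over $Q$ is to decide validity.

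**Theorem 2 (Dichotomy).** *Let $Q$ be a finite quiver.*

1. *If every connected component of $Q$ has type $\mathsf A_n$, $\mathsf D_n$, $\mathsf E_6$ or $\widetilde{\mathsf A}_n$, then the chase problem over $Q$ is decidable. The time is polynomial in the sizes of $Q$ and of the statement, terms being written as trees.*
2. *Otherwise it is undecidable, even for one fixed list of hypotheses and without commutativity atoms.*

**Theorem 3 (Transfer).** *Let $Q$ be a finite quiver and $\mathbb F$ a field. The following are equivalent.*

1. *Every chase statement over $Q$ that holds for all diagrams of $\mathbb F$-vector spaces, of arbitrary dimension, is valid.*
2. *Every connected component of $Q$ has type $\mathsf A_n$, $\mathsf D_n$ or $\widetilde{\mathsf A}_n$.*

The list in Theorem 2 is neither Gabriel's list of quivers of finite type nor the list of tame quivers. For vector spaces, a statement over $\mathsf E_7$ can be checked on 63 indecomposable diagrams. For abelian groups, torsion makes room for an unsolvable word problem. The type $\mathsf E_6$ is exceptional: its terms detect torsion, yet its chase problem is decidable.

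The article is organized as follows. Section 2 fixes the vocabulary and introduces short exact sequences on which all terms are exact. Section 3 uses them to treat the types $\mathsf A_n$, $\mathsf D_n$ and $\mathsf E_6$, and Section 4 treats cycles. Section 5 proves undecidability and completes the proofs of both theorems. Section 6 concludes and discusses related work.

## 2 Preliminaries

### 2.1 Quivers

Quivers are finite. They may have loops, multiple arrows and oriented cycles. A diagram *commutes* if any two paths with the same extremities, possibly of length zero, have the same composite.

The type of a connected quiver depends only on its underlying graph:

- $\mathsf A_n$ is a path.
- $\mathsf D_n$, $\mathsf E_6$, $\mathsf E_7$ and $\widetilde{\mathsf E}_6$ are stars with three arms, of lengths $(1,1,n-3)$, $(1,2,2)$, $(1,2,3)$ and $(2,2,2)$ respectively.
- $\widetilde{\mathsf A}_n$ is a cycle with $n+1\ge1$ vertices.
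- $\widetilde{\mathsf D}_n$ is a path, possibly a single vertex, with two more leaves attached at each end.

### 2.2 Chase statements

Terms can be computed with kernels and cokernels alone. A chase statement is therefore expressible in the language of [24], using its cyclic version if $Q$ has oriented cycles.

Inclusions express the usual assertions about induced morphisms. An arrow $a$ induces a morphism $t/t'\to s/s'$ between subquotients exactly when $at\le s$ and $at'\le s'$. Its kernel is then $(t\wedge a^{-1}s')/t'$, and its image is $(at\vee s')/s'$. Existence, injectivity, surjectivity and exactness are thus conjunctions of atoms. Biproducts, sums of morphisms and equalities between two induced morphisms are not part of the language.

**Lemma 4.** *A chase statement is valid if and only if it holds for all diagrams of abelian groups.*

*Proof.* A diagram lies in a small exact abelian subcategory, which has an exact faithful functor to abelian groups [8]. Such a functor preserves the values of terms, and it preserves and reflects atoms. ∎

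From now on, diagrams are diagrams of abelian groups. Two facts follow by induction on terms. A morphism $D\to D'$ maps $t(D)$ into $t(D')$. Terms commute with direct sums, so an atom holds in a direct sum if and only if it holds in each summand.

The positive parts of Theorems 2 and 3 reduce to connected quivers. Indeed, a commutativity atom splits into one atom per component. Hypotheses about components other than that of the conclusion can then be dropped, because the zero diagram satisfies all atoms.

### 2.3 Neutral sequences

**Definition 5 (Neutral sequence).** Let $0\to D'\to D\xrightarrow{\pi}D''\to0$ be an exact sequence of diagrams. A term $t$ is *exact* on it if $0\to t(D')\to t(D)\to t(D'')\to0$ is exact. The sequence is *neutral* if all terms are exact on it.

**Lemma 6.** *Each of the following conditions implies that the sequence is neutral:*

- *(a) $t(D)\cap D'_v=t(D')$ for every vertex $v$ and every term $t$ at $v$;*
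- *(b) $\pi(t(D))=t(D'')$ for every term $t$.*

*If the sequence is neutral, an inclusion holds in $D$ if and only if it holds in both $D'$ and $D''$.*

*Proof.* We argue by induction on terms. The constants are exact. Let $t$ and $s$ be exact terms at $u$ and $v$, and let $a\colon u\to v$ be an arrow or an identity. Put $x=t\wedge a^{-1}s$ and $y=at\vee s$. Each operation of Definition 1 is a special case of $x$ or of $y$, so it suffices to show that both are exact.

The map $t(D)\to D_v/s(D)$ induced by $a$, together with its analogues for $D'$ and $D''$, is a morphism of short exact sequences. The snake lemma gives an exact sequence

$$0\to x(D')\to x(D)\to x(D'')\xrightarrow{\partial}D'_v/y(D')\to D_v/y(D)\to D''_v/y(D'')\to0.$$

Condition (a) for $y$ gives $\partial=0$, and so does condition (b) for $x$. Hence $x$ is exact, and $y$ is exact by the nine lemma.

For the last assertion, $t\le s$ says that $t/(t\wedge s)$ vanishes, and the three values of this quotient form a short exact sequence. ∎

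**Definition 7 (Integral diagram, stable diagram).** A diagram $M$ is *integral* if each $M_v$ is free of finite rank. It is moreover *stable* if, for every vertex $v$ and every term $t$ at $v$, there is a direct summand $T$ of $M_v$ such that $t(M\otimes A)=T\otimes A$ for all abelian groups $A$.

Finite direct sums of stable diagrams are stable. If $M$ is stable and $A\neq0$, the truth of $t\le s$ in $M\otimes A$ does not depend on $A$: it means that the summands attached to $t$ and to $t\wedge s$ have the same rank.

**Lemma 8.** *Let $X$ be stable, and let $K\subseteq J$ be abelian groups. An exact sequence $0\to X\otimes K\to D\to D''\to0$ is neutral as soon as the inclusion $X\otimes K\to X\otimes J$ extends to a morphism $D\to X\otimes J$.*

*Proof.* Let $t$ be a term at $v$, with associated summand $T$. Applying the extension to an element of $t(D)\cap(X_v\otimes K)$ shows that it lies in $(T\otimes J)\cap(X_v\otimes K)=T\otimes K$. This is condition (a) of Lemma 6. ∎

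## 3 Diagram chases over Dynkin quivers

In this section, $Q$ has type $\mathsf A_n$, $\mathsf D_n$ or $\mathsf E_6$. Since $Q$ is a tree, commutativity atoms are always true. Diagrams of abelian groups do not decompose as diagrams of vector spaces do. We replace the decomposition by a filtration, and prove that its steps are neutral.

### 3.1 Root diagrams

By Gabriel's theorem [9, 3], over any field, the dimension vector is a bijection from the isomorphism classes of finite-dimensional indecomposable diagrams to the positive roots. A *root diagram* is an integral diagram $M$ such that $M\otimes\mathbb F$ is indecomposable for every field $\mathbb F$. Its rank vector $\operatorname{rk}M$ is a positive root.

The positive roots of our three types are of three kinds.

1. All entries are $0$ or $1$, and the support is connected.
2. The branch vertex has entry $2$. Starting from it, the entries along each arm read $2,\dots,2,1,\dots,1,0,\dots,0$, with at least one $1$ and possibly no $0$.
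3. In type $\mathsf E_6$ only, there are two more roots $\theta'$ and $\theta$. Both have entry $3$ at the branch vertex $c$, followed by $2,1$ on each long arm. At the end $e$ of the short arm, $\theta'_e=1$ and $\theta_e=2$.

The *Euler form* of $Q$ is $\langle\alpha,\beta\rangle=\sum_v\alpha_v\beta_v-\sum_{u\to v}\alpha_u\beta_v$. It takes the value $1$ on $(\theta,\theta)$ and on $(\theta',\theta')$. If the short arm is oriented $e\to c$, then $\langle\theta',\theta\rangle=1+\theta'_e=2$ and $\langle\theta,\theta'\rangle=1+\theta'_e-\theta'_c=-1$. The other orientation exchanges these two values. In all cases,

$$\langle\alpha,\beta\rangle\neq0\qquad\text{for all }\alpha,\beta\in\{\theta,\theta'\}.\tag{1}$$

**Lemma 9.** *A root diagram whose rank vector is of the first or second kind is stable.*

*Proof.* We first show that $\dim t(M\otimes\mathbb F)$ does not depend on the field $\mathbb F$. By Gabriel's theorem, we may replace $M\otimes\mathbb F$ with any indecomposable diagram of the same dimension vector.

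For the first kind, put $\mathbb F$ on the support, with identity maps. For the second kind, choose three distinct lines $\ell_1,\ell_2,\ell_3$ in $\mathbb F^2$. On the $i$-th arm, let the arrow joining the entries $2$ and $1$ be the inclusion of $\ell_i$ or the projection onto $\mathbb F^2/\ell_i$, according to its direction. Use identities between equal entries. This diagram has only scalar endomorphisms, so it is indecomposable.

In both cases, every term evaluates to zero, to the whole space, or to one of the lines $\ell_i$. The operations act on these values by tables that do not depend on $\mathbb F$. This proves the claim.

We now prove stability by induction, with $t,s,a,x,y$ as in the proof of Lemma 6. Let $T$ and $S$ be the summands attached to $t$ and $s$, and let $f\colon T\to M_v/S$ be induced by $a$. For every $A$,

$$x(M\otimes A)=\ker(f\otimes A),\qquad y(M\otimes A)/(S\otimes A)=\operatorname{im}(f\otimes A).$$

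By the claim, $f$ has the same rank over all fields. Its Smith normal form thus has only entries $0$ and $1$. Hence its kernel and image are direct summands, and their formation commutes with $-\otimes A$. ∎

### 3.2 A neutral filtration

We use the reflection functors of [3], which make sense for abelian groups. If $i$ is a source of a quiver, $R_i^-$ reverses the arrows at $i$ and replaces $E_i$ with the cokernel of $E_i\to\bigoplus_jE_j$, where $j$ ranges over the neighbours of $i$. If $i$ is a sink, $R_i^+$ reverses the arrows at $i$ and replaces $E_i$ with the kernel of $\bigoplus_jE_j\to E_i$. The functor $R_i^+$ is left exact. The functor $R_i^-$ is right exact, and commutes with direct sums and with $-\otimes A$.

Let $S_i$ be the diagram with $\mathbb Z$ at $i$ and zero elsewhere. When $i$ is a source, there is an exact sequence

$$0\to S_i\otimes K\to E\to R_i^+R_i^-E\to0,\qquad K=\ker\Big(E_i\to\bigoplus_jE_j\Big).\tag{2}$$

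The simple reflection $s_i$ replaces the entry $\alpha_i$ of a vector with $\sum_j\alpha_j-\alpha_i$. For a source or a sink $i$, it carries the Euler form of the quiver to that of the reflected quiver.

**Lemma 10.** *Let $M$ be a root diagram and $i$ a sink. Then $R_i^+(M\otimes A)\cong(R_i^+M)\otimes A$, naturally in $A$. Moreover, one of the following holds:*

- *$M\cong S_i$ and $R_i^+M=0$;*
- *$R_i^+M$ is a root diagram of rank vector $s_i(\operatorname{rk}M)$, and $R_i^+$ preserves every short exact sequence whose left term has the form $M\otimes A$.*

*Proof.* The case $M\cong S_i$ is clear. Otherwise $\bigoplus_jM_j\to M_i$ is onto over every field $\mathbb F$, since a nonzero cokernel would split off a copy of $S_i\otimes\mathbb F$. It is therefore onto over $\mathbb Z$, and it splits. This gives the natural isomorphism, and the snake lemma gives the exactness. The remaining assertions are the standard properties of reflections over a field [3]. ∎

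We use the following classical fact ([3], [23, §4]). There are vertices $i_1,\dots,i_N$ and quivers $Q_0=Q,Q_1,\dots,Q_N$, where $i_k$ is a source of $Q_{k-1}$ and $Q_k$ is obtained by reversing the arrows at $i_k$, with the following property. Put

$$G_k=R^+_{i_1}\cdots R^+_{i_k},\qquad M_k=G_{k-1}(S_{i_k}).$$

Then, over every field $\mathbb F$, the diagrams $G_{k-1}(S_{i_k}\otimes\mathbb F)$ enumerate the finite-dimensional indecomposables over $Q$, and $R^-_{i_N}\cdots R^-_{i_1}$ annihilates all finite-dimensional diagrams. The sequence $i_1,\dots,i_N$ is a reduced expression, adapted to $Q$, of the longest element of the Weyl group.

In particular, the second case of Lemma 10 applies at each step of the construction of $M_k$, and $M_k$ is a root diagram.

**Lemma 11.** *For every diagram $D$ over $Q$, there are abelian groups $K_k$ and exact sequences*

$$0\to M_k\otimes K_k\to D^{k-1}\to D^k\to0\qquad(1\le k\le N)\tag{3}$$

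*with $D^0=D$ and $D^N=0$.*

*Proof.* Put $E^0=D$, $E^k=R^-_{i_k}E^{k-1}$ and $D^k=G_k(E^k)$. Apply $G_{k-1}$ to the sequence (2) for $E^{k-1}$ and $i_k$. By Lemma 10, the result is (3).

If $P$ is integral, the groups of $R^-_{i_N}\cdots R^-_{i_1}P$ are finitely generated and vanish modulo every prime. Hence they vanish. Every diagram over a tree is a quotient of a direct sum of integral diagrams, so $E^N=0$ by right exactness. ∎

The next proposition is the main step of the section.

**Proposition 12.** *The sequences (3) constructed above are neutral.*

*Proof.* Fix $k$. Write $i=i_k$, $G=G_{k-1}$, $K=K_k$, $E=E^{k-1}$ and $\bar E=R_i^+R_i^-E$. Embed $K$ in a divisible group $J$, and extend the embedding to a map $r\colon E_i\to J$. Since $i$ is a source, $r$ defines a morphism $E\to S_i\otimes J$. Then $G(r)\colon D^{k-1}\to M_k\otimes J$ extends the inclusion of $M_k\otimes K$. If $M_k$ is stable, Lemma 8 concludes.

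By Lemma 9, we may now assume that $\operatorname{rk}M_k\in\{\theta,\theta'\}$. We shall map a sequence with stable kernel to (3).

*The auxiliary sequence.* For each neighbour $j$ of $i$, let $I_j$ be the root diagram over $Q_{k-1}$ with $\mathbb Z$ at the vertices having a path to $j$, zero elsewhere, and identity maps on its support. Morphisms $Y\to I_j\otimes A$ correspond to maps $Y_j\to A$. Put $I=\bigoplus_jI_j$, and let $\varepsilon\colon I\to S_i$ be the sum map at the vertex $i$.

Put $\bar J=J/K$. The morphism $r$ induces $\bar r\colon\bar E\to S_i\otimes\bar J$, and $E$ is the pullback of $S_i\otimes J\to S_i\otimes\bar J$ along $\bar r$. The group $\bar J$ is divisible and $\bar E_i$ embeds in $\bigoplus_j\bar E_j$, so $\bar r_i$ extends to this sum. The components of the extension define a morphism

$$\varphi\colon\bar E\to I\otimes\bar J\qquad\text{with}\qquad(\varepsilon\otimes\bar J)\circ\varphi=\bar r.$$

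Let $P$ be the pullback of $I\otimes J\to I\otimes\bar J$ along $\varphi$. By the last equality, the projection $P\to\bar E$ factors through $E$.

Put $X_j=G(I_j)$ and $X=\bigoplus_jX_j$. The functor $G$ preserves pullbacks. By Lemma 10, $G(P)$ is thus a pullback of the epimorphism $X\otimes J\to X\otimes\bar J$. We get an exact sequence

$$0\to X\otimes K\to G(P)\to D^k\to0,\tag{4}$$

together with a morphism $G(P)\to X\otimes J$ extending the inclusion. The morphism $G(P)\to D^k$ factors through $D^{k-1}\to D^k$.

*Stability of $X$.* By Lemma 10, each $X_j$ is zero or a root diagram. In the second case, the invariance of the Euler form gives

$$\langle\operatorname{rk}M_k,\operatorname{rk}X_j\rangle_Q=\langle\operatorname{rk}S_i,\operatorname{rk}I_j\rangle_{Q_{k-1}}=1-1=0.$$

Here we use that the support of $I_j$ contains $i$ and $j$, but no other neighbour of $i$. By (1), $\operatorname{rk}X_j$ is neither $\theta$ nor $\theta'$. Hence $X$ is stable by Lemma 9.

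By Lemma 8, the sequence (4) is neutral. So $t(G(P))\to t(D^k)$ is onto for every term $t$, and therefore so is $t(D^{k-1})\to t(D^k)$. This is condition (b) of Lemma 6 for (3). ∎

**Theorem 13.** *Let $Q$ have type $\mathsf A_n$, $\mathsf D_n$ or $\mathsf E_6$. A chase statement over $Q$ is valid if and only if it holds in $M_k\otimes A$ for all $k$ and all abelian groups $A$. In types $\mathsf A_n$ and $\mathsf D_n$, it suffices to take for $A$ a single, arbitrary field.*

*Proof.* By Proposition 12 and Lemma 6, an inclusion holds in $D$ if and only if it holds in all the factors $M_k\otimes K_k$. If $D$ is a counterexample, then all factors satisfy the hypotheses, and one of them violates the conclusion. In types $\mathsf A_n$ and $\mathsf D_n$ every $M_k$ is stable, so the nonzero group $K_k$ can be replaced with any field. ∎

In types $\mathsf A_n$ and $\mathsf D_n$, this gives a polynomial algorithm: evaluate the statement on the $O(n^2)$ diagrams over $\mathbb F_2$ described in the proof of Lemma 9.

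### 3.3 The algorithm in type $\mathsf E_6$

There are finitely many quivers of type $\mathsf E_6$. By Theorem 13, the next proposition therefore settles this case.

**Proposition 14.** *Fix an integral diagram $M$. One can decide in polynomial time whether a chase statement whose atoms are inclusions holds in $M\otimes A$ for all $A$.*

*Proof.* Let $t$ be a term at a vertex of rank $m$. Introducing one block of unknowns per subterm, we compute integer matrices $B$ and $C$ of polynomial size such that, for all $A$,

$$t(M\otimes A)=\{x\in A^m\mid\exists y,\ Bx+Cy=0\}.$$

An inclusion is thus a first-order property of $A$. By Szmielew's theorem [27], every abelian group is elementarily equivalent to a direct sum of groups among $\mathbb Q$, $\mathbb Z_{(p)}$, $\mathbb Z(p^\infty)$ and $\mathbb Z/p^k$, with $p$ prime. So if there is a counterexample, there is one among these groups.

For an inclusion $t\le s$, put $F(A)=t(M\otimes A)/(t\wedge s)(M\otimes A)$. We describe $F$ on each of the test groups.

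- If $A$ is $\mathbb Q$ or $\mathbb Z_{(p)}$, then $F(A)=F(\mathbb Z)\otimes A$ by flatness.
- If $A=\mathbb Z(p^\infty)$, then by divisibility $t(M\otimes A)$ is the annihilator of the group of integer row vectors $t^*=\{uB\mid uC=0\}$. Hence $F(A)=\operatorname{Hom}((t\wedge s)^*/t^*,A)$.
- If $A=\mathbb Z/p^k$, then $|t(M\otimes A)|=|\ker_A(B\ C)|\,/\,|\ker_AC|$. Hence $\log_p|F(A)|=\sum_d\pm\min(k,v_p(d))$. Here $d$ ranges over the Smith diagonals of the four matrices involved for $t$ and $t\wedge s$, each padded with zeros up to the number of columns, and $v_p(0)=\infty$.

These Smith forms and the groups $F(\mathbb Z)$ and $(t\wedge s)^*/t^*$ are computable in polynomial time [21]. For all atoms of the statement, collect the nonzero entries $d$ and the orders of those of the groups that are finite.

In polynomial time one finds pairwise coprime integers $q>1$ such that each collected number is a product of powers of them [1]. Write $v_q$ for the corresponding exponents. Add one more integer $q>1$, coprime to all the others. Its prime factors behave like all the primes dividing no collected number. We may thus assume that $p$ divides some $q$. The truth of the atoms for $\mathbb Z_{(p)}$ and $\mathbb Z(p^\infty)$ then depends only on $q$, and can be read off the data, as can their truth for $\mathbb Q$.

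For $A=\mathbb Z/p^k$, put $e=v_p(q)$. Then

$$\log_p|F(A)|=e\,f(k/e),\qquad\text{where }f(z)=\sum_d\pm\min(z,v_q(d)).$$

Let $L$ be the largest finite exponent $v_q(d)$ over all atoms, or $0$ if there is none. Each function $f$ is affine on the pieces $[0,1],\dots,[L-1,L],[L,\infty)$. It vanishes at $0$ and is nonnegative at positive integers, so it is nonnegative everywhere.

Suppose that $z=k/e$ gives a counterexample and is interior to a piece. The functions of the hypotheses then vanish on the whole piece. The function of the conclusion is positive at one of the first two integers of the piece. It therefore suffices to test $z=1,\dots,L+1$ for each $q$. ∎

## 4 Diagram chases over cycles

In this section, $Q$ has vertex set $\mathbb Z/n$ and, for each $v$, one arrow joining $v$ and $v+1$, directed forward or backward. We fix a field $\mathbb F$.

**Lemma 15.** *For every diagram $D$ over $Q$, the values of the terms at a vertex $v$ form a distributive lattice $L_v$. For every arrow $a\colon u\to v$, the maps $a\colon L_u\to L_v$ and $a^{-1}\colon L_v\to L_u$ preserve binary sums and intersections.*

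*Proof.* Each arrow gives two monotone operations on subgroups, image and preimage. One moves forward along the cycle and the other moves backward. Let $w_k$ be the composite of the $k$ forward operations ending at $v$. Then

$$w_k(0)\subseteq w_{k+1}(0)\subseteq w_{k+1}(1)\subseteq w_k(1).$$

So the subgroups $w_k(0)$ and $w_k(1)$, for $k\ge0$, form a chain $F_v$. The backward operations similarly give a chain $B_v$.

Let $L_v$ be the lattice generated by $F_v\cup B_v$. It is distributive, since two chains in a modular lattice generate a distributive lattice [4]. Each of its elements is a sum of subgroups $x\cap y$, and also an intersection of subgroups $x+y$, with $x\in F_v$ and $y\in B_v$.

By symmetry, consider a forward arrow $a\colon u\to v$. Then $F_v=aF_u\cup\{1\}$ and $B_u=a^{-1}B_v\cup\{0\}$. Images preserve sums, preimages preserve intersections, and

$$a(x\cap a^{-1}y)=ax\cap y,\qquad a^{-1}(ax+y)=x+a^{-1}y.$$

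It follows that $aL_u\subseteq L_v$ and $a^{-1}L_v\subseteq L_u$. So $L_v$ is exactly the set of values of terms at $v$.

Finally, distributivity gives $(x+\ker a)\cap(x'+\ker a)=(x\cap x')+\ker a$ in $L_u$, whence $ax\cap ax'=a(x\cap x')$. The argument for preimages of sums is dual. ∎

For a nonempty interval $I\subseteq\mathbb Z$, finite or not, the *string* $\mathbb F_I$ is the diagram with basis $(e_z)_{z\in I}$, where $e_z$ lies at the vertex $z\bmod n$. A forward arrow sends $e_z$ to $e_{z+1}$, and a backward arrow sends it to $e_{z-1}$, with the convention that $e_z=0$ outside $I$. Replacing $I$ with $\mathbb Z/mn$, for $m\geq1$, gives a *band*. For $m=1$ this is the *constant diagram*, which commutes. All bands and the string $\mathbb F_{\mathbb Z}$ satisfy the same inclusions, because all their arrows are isomorphisms.

**Lemma 16.** *For every diagram $D$, there is a direct sum $\hat D$ of strings and bands that satisfies the same inclusions as $D$, and that commutes if $D$ does.*

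*Proof.* Let $\Omega_v$ be the set of lattice homomorphisms $L_v\to\{0,1\}$ preserving $0$ and $1$. For an arrow $a\colon u\to v$, say that $\chi\in\Omega_u$ and $\psi\in\Omega_v$ are *linked* if $\psi=\chi\circ a^{-1}$ and $\chi=\psi\circ a$. This is a partial bijection. We have $a^{-1}ax=x+\ker a$ and $aa^{-1}y=y\cap\operatorname{im}a$. By Lemma 15, $\chi$ therefore has a link if and only if $\chi(\ker a)=0$, and $\psi$ has a link if and only if $\psi(\operatorname{im}a)=1$.

Let $\hat D_v$ be the vector space with basis $\Omega_v$. Let $a$ send $\chi$ to its link, or to zero if it has none. Each basis vector has at most one neighbour in each direction along the cycle, so $\hat D$ is a direct sum of strings and bands.

For $x\in L_v$, let $\hat x$ be the span of $\{\chi\mid\chi(x)=1\}$. By the prime ideal theorem for distributive lattices, $x\mapsto\hat x$ is a lattice embedding. It commutes with images and preimages, because:

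- $\psi(ax)=1$ if and only if $\psi$ is linked to some $\chi$ with $\chi(x)=1$;
- $\chi(a^{-1}y)=1$ if and only if $\chi$ has no link, or is linked to some $\psi$ with $\psi(y)=1$.

So $D$ and $\hat D$ satisfy the same inclusions.

If a path has composite $f$ in $D$, then in $\hat D$ it sends $\chi$ to $\chi\circ f^{-1}$ when $\chi(\ker f)=0$, and to zero otherwise. This depends only on $f$, which proves the last assertion. ∎

**Theorem 17.** *A chase statement over a cycle is valid if and only if it holds in all strings and in the constant diagram. This can be decided in polynomial time.*

*Proof.* Restrictions to proper subquivers always commute, so the only commutativity atom that matters is that of $Q$ itself. Let $D$ be a counterexample.

Suppose that the conclusion is an inclusion. Then $\hat D$ is a counterexample, and so is one of its summands. If this summand is a band, replace it with the constant diagram.

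Suppose now that the conclusion is the commutativity of $Q$, which is then not a hypothesis. There are distinct paths $p,p'$ with the same extremities such that $p$ has a nonzero composite in $D$. That is, the inclusion $p1\le0$ fails in $D$. It then fails in a summand of $\hat D$, and this summand satisfies the hypotheses. Replacing a band with $\mathbb F_{\mathbb Z}$, we may assume that it is a string. The paths $p$ and $p'$ shift the indices of basis vectors by different amounts, so this string does not commute.

It remains to give the algorithm. The last argument shows that a string commutes if and only if every path sharing its extremities with another path acts as zero. This never happens for an oriented cycle. In the other cases, it amounts to at most two inclusions $p1\le0$, with $p$ of length less than $n$.

Let $d$ be the sum of $n$ and the size of the statement. In a string, the value of a term is spanned by basis vectors. For the terms concerned, whether $e_z$ belongs to this value depends only on the *window* $\big(z\bmod n,\ (I-z)\cap[-d,d]\big)$. So the truth of all atoms depends only on the set of windows of $I$.

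Shortening by $n$ a finite interval with at least $2d+2n$ elements does not change this set. Up to translation by $n$, we thus have to test $O(nd)$ finite intervals and $2n+1$ infinite ones. Each has $O(d)$ windows, and each window is evaluated in a string of dimension at most $2d+1$. ∎

## 5 Undecidability of the chase problem

We show that over each remaining quiver, terms can describe an abelian group, multiplication by $2$ on it, and an arbitrary subgroup. These data encode any number of subspaces of an $\mathbb F_2$-vector space, and hence the word problem of a semigroup.

### 5.1 Chains of subgroups

**Definition 18 (Configuration).** A *configuration of type $p_1+\dots+p_r$* is an abelian group $V$ with $r$ weakly increasing chains of subgroups, having $p_1,\dots,p_r$ members. A quiver *realizes* this type if there are a vertex $v$ and terms at $v$, one per member, with the following property. For every configuration, there is a diagram $D$ with $V\subseteq D_v$ in which the terms evaluate to the given members.

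**Lemma 19.** *Let $Q$ have a component that is not of type $\mathsf A_n$, $\mathsf D_n$ or $\widetilde{\mathsf A}_n$. Then $Q$ realizes $1+1+1+1$ or $1+2+2$. If this component is not of type $\mathsf E_6$ either, then $Q$ realizes one of*

$$1+1+1+1,\qquad1+2+3,\qquad2+2+2.\tag{5}$$

*Proof.* Diagrams over a subquiver extend by zero, so it suffices to find a suitable subquiver.

*Trees.* A star with arms of lengths $p_1,\dots,p_r$ realizes $p_1+\dots+p_r$, whatever its orientation. To see this, put $V$ at the centre and consider a chain $U_1\subseteq\dots\subseteq U_p$. If the first arrow of its arm points inward, let it be the inclusion of $U_p$, and continue with the other members inside $U_p$. If it points outward, let it be the projection onto $V/U_1$, and continue with the images of the other members. Images and preimages along the arm recover the chain.

Putting identities along the central path, we see in the same way that $\widetilde{\mathsf D}_n$ realizes $1+1+1+1$. A tree that contains no $\widetilde{\mathsf D}_n$ is a path or a star with three arms. If such a star is not of type $\mathsf D_n$, it contains $\mathsf E_6$. If it is not of type $\mathsf E_6$ either, it contains $\mathsf E_7$ or $\widetilde{\mathsf E}_6$.

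*Other components.* Suppose that the component properly contains a cycle $C$. Some arrow $b$ outside $C$ has an extremity $v$ on $C$; take for $v$ its target if possible. Given $U_0,\dots,U_3\subseteq V$, put $U=U_0\times\dots\times U_3\subseteq V^4$ and $H=V^4\times U$. Put $H$ at every vertex of $C$. Put the endomorphism

$$x(y_0,y_1,y_2,y_3,u)=(y_1,y_2,y_3,0,0)$$

on one arrow of $C$, and identities on the others. Going around $C$ in the two directions expresses images and preimages under $x$.

If $v$ is the target of $b$, put $H$ at its source and set $b(y,u)=(u,0)$. Otherwise the target of $b$ is outside $C$, and we let $b$ be the projection onto $H/(U\times0)$. In both cases a term $\beta$ at $v$ has the value $U\times0$. For $0\le i\le3$, the term $x^i(\beta\wedge x^{-(i+1)}0)$ then has the value $U_i$, inside the first factor $V$. ∎

### 5.2 Frames

A *lattice term* is built from variables and $0$ with $\wedge$ and $\vee$. Four subgroups $e_1,e_2,e_3,h$ of an abelian group form a *frame* if

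$$e_1\wedge e_2=(e_1\vee e_2)\wedge e_3=0,\qquad h\wedge e_i=0,\qquad h\vee e_i=e_1\vee e_2\vee e_3\qquad(i=1,2,3).$$

The *standard frame* on $A^3$ consists of the three coordinate axes and of $h=\{(x,y,z)\mid x+y+z=0\}$. We identify $A$ with $e_1$. For an endomorphism $\varphi$ of $A$, put $\Gamma(\varphi)=\{(a,-\varphi a,0)\mid a\in A\}$. These subgroups are exactly the complements of $e_2$ in $e_1\vee e_2$. The next lemma is part of the classical calculus of von Staudt and von Neumann.

**Lemma 20.** *Every frame is isomorphic to a standard one. There are lattice terms $\delta(X)$ and $Y*Z$, with the frame as parameters, such that $\delta(X)=2X$ for all subgroups $X\subseteq A$, and $\Gamma(\varphi)*\Gamma(\psi)=\Gamma(\varphi\psi)$ for all endomorphisms $\varphi,\psi$.*

*Proof.* Being a complement of $e_1$ in $e_1\oplus e_2\oplus e_3$, the subgroup $h$ has an equation $x+\lambda y+\mu z=0$, with $\lambda\colon e_2\to e_1$ and $\mu\colon e_3\to e_1$. It is also a complement of $e_2$ and of $e_3$, so $\lambda$ and $\mu$ are bijective. They give the required isomorphism.

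Put $c_{ij}=h\wedge(e_i\vee e_j)$ and $q=(c_{13}\vee e_2)\wedge(c_{23}\vee e_1)$, so that $q=\{(a,a,-a)\}$. Define

$$\delta(X)=e_1\wedge\big((q\wedge(X\vee e_2\vee e_3))\vee c_{12}\vee e_3\big).$$

The large bracket consists of the triples $(a+b,a-b,z)$ with $a\in X$ and $b,z\in A$. Hence $\delta(X)=2X$. Next define

$$Y*Z=(e_1\vee e_2)\wedge\Big(\big((Z\vee c_{23})\wedge(e_1\vee e_3)\big)\vee\big((Y\vee c_{13})\wedge(e_2\vee e_3)\big)\Big).$$

For $Y=\Gamma(\varphi)$ and $Z=\Gamma(\psi)$, the two inner intersections are $\{(a,0,-\psi a)\}$ and $\{(0,-\varphi b,b)\}$. Their sum meets $e_1\vee e_2$ in $\Gamma(\varphi\psi)$. ∎

### 5.3 Encoding families of subspaces

The following lemma adapts the idea of Baur's theorem on abelian groups with a subgroup [2].

**Lemma 21.** *Let $W$ be an $\mathbb F_2$-vector space with subspaces $W_1,\dots,W_n$. There are an abelian group $A\supseteq W$ with $4^nA=0$ and a subgroup $B\subseteq A$ such that*

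$$W_k=2^k\big(B\cap2^{2(n-k)}A\big)\qquad(1\le k\le n).$$

*Proof.* Identify $W$ with $2^{2n-1}P$ for a free $\mathbb Z/4^n$-module $P$. Choose a basis of each $W_k$. For each vector $w$ of this basis, choose $\hat w\in P$ with $2^{2n-1}\hat w=w$, and take a new cyclic group of order $2^{2n-k}$, with generator $c_{k,w}$. Let $A$ be the direct sum of $P$ and of all these cyclic groups. Let $B$ be generated by the elements

$$b_{k,w}=2^{2n-1-k}\hat w+2^{2(n-k)}c_{k,w}.$$

We have $b_{k,w}\in2^{2(n-k)}A$, $\;2^kb_{k,w}=w$ and $2^{k+1}b_{k,w}=0$. This proves the inclusion of $W_k$ in the right-hand side.

Conversely, let $b=\sum\lambda_{l,w}b_{l,w}$ lie in $2^{2(n-k)}A$. Consider the summands of $2^kb$. Those with $l<k$ vanish, and those with $l=k$ lie in $W_k$. For $l>k$, the component of $b$ along $c_{l,w}$ shows that $2^{\min(2(l-k),\,l)}$ divides $\lambda_{l,w}$. Both $k+2(l-k)$ and $k+l$ are at least $l+1$, so $2^k\lambda_{l,w}b_{l,w}=0$. Hence $2^kb\in W_k$. ∎

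**Proposition 22.** *For each type in (5) and each $n\geq 1$, there are lattice terms $\tau_1,\dots,\tau_n$ in the members of a configuration, with the following property. For every $\mathbb F_2$-vector space $W$ with subspaces $W_1,\dots,W_n$, there is a configuration in a group $V\supseteq W$ in which each $\tau_k$ has the value $W_k$.*

*Proof.* Take $A$ and $B$ from Lemma 21. Consider the standard frame on $A^3$, and put $\beta=B\times0\times0$. For each type, we give a configuration in which fixed lattice terms have the values $e_1,e_2,e_3,h$ and $\beta$.

*Type $1+2+3$.* In $A^3$, take the chains

$$h,\qquad e_2\subseteq e_1\vee e_2,\qquad e_3\subseteq\beta\vee e_3\subseteq e_1\vee e_3.$$

Then $e_1=(e_1\vee e_2)\wedge(e_1\vee e_3)$ and $\beta=e_1\wedge(\beta\vee e_3)$.

*Type $2+2+2$.* Put $h'=\{(b,-b,0)\mid b\in B\}$. In $A^3$, take the chains

$$h'\subseteq h,\qquad e_2\subseteq e_1\vee e_2,\qquad e_3\subseteq e_1\vee e_3.$$

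We recover $e_1$ as before, and $\beta=e_1\wedge(h'\vee e_2)$.

*Type $1+1+1+1$.* In $A^3\times B$, take $h$ and $e_1$, seen inside $A^3\times0$, and

$$U=\{(0,y,0,b)\mid y\in A,\ b\in B\},\qquad U'=\{(b,0,z,b)\mid z\in A,\ b\in B\}.$$

Then $e_2=U\wedge(h\vee e_1)$, $\;e_3=U'\wedge(h\vee e_1)$ and $\beta=e_1\wedge(U\vee U')$.

In all three cases, Lemmas 20 and 21 show that $\tau_k=\delta^k\big(\beta\wedge\delta^{2(n-k)}(e_1)\big)$ is as required. ∎

### 5.4 The reduction

**Theorem 23.** *If $Q$ realizes a type in (5), then the chase problem over $Q$ is undecidable, even for one fixed list of hypotheses and without commutativity atoms.*

*Proof.* Fix a finitely presented semigroup $S$ with unsolvable word problem [25], with generators $g_1,\dots,g_m$. Take the terms $\tau_1,\dots,\tau_{m+4}$ of Proposition 22, and view them as terms over $Q$ through the realization. For a nonempty word $w$, define a term $[w]$ by $[g_i]=\tau_{4+i}$ and $[g_iw]=[g_i]*[w]$. Here $*$ takes $(\tau_1,\tau_2,\tau_3,\tau_4)$ as its frame parameters.

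Let $\mathcal H$ be the finite list of inclusions asserting that:

- $(\tau_1,\tau_2,\tau_3,\tau_4)$ is a frame;
- each $[g_i]$ is a complement of $\tau_2$ in $\tau_1\vee\tau_2$;
- $[u]=[u']$ for each defining relation $u=u'$ of $S$.

We claim that $\mathcal H\to[w]\le[w']$ is valid if and only if $w=w'$ in $S$.

Suppose that $w=w'$ in $S$, and that a diagram satisfies $\mathcal H$. By Lemma 20, we may assume that the frame is standard and that $[g_i]=\Gamma(\varphi_i)$, where the endomorphisms $\varphi_i$ satisfy the defining relations of $S$. Hence $[w]=[w']$.

Suppose that $w\neq w'$ in $S$. Let $R$ be the monoid algebra over $\mathbb F_2$ of $S$ with a unit adjoined, and let $\varphi_i$ be left multiplication by $g_i$. Apply Proposition 22 to $W=R^3$, with its standard frame and the subspaces $\Gamma(\varphi_i)$. The resulting diagram over $Q$ satisfies $\mathcal H$. In it, $[w]$ and $[w']$ are the graphs of two different maps, so $[w]\not\le[w']$. ∎

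**Corollary 24.** *There is a finite lattice presentation on four generators whose word problem is unsolvable for the class of subgroup lattices of abelian groups.*

*Proof.* Use the preceding proof for the type $1+1+1+1$, and replace the constant $0$ with the meet of the four generators. In the first half of the proof, factor out this meet. In the second half, it is zero. ∎

Four is optimal, since a modular lattice with three generators is finite [4].

*Proof of Theorem 2.* The first part follows from Theorem 13, Proposition 14 and Theorem 17. The second part follows from Lemma 19 and Theorem 23. ∎

*Proof of Theorem 3.* The second condition implies the first by Theorems 13 and 17. Suppose that the second condition fails. By Lemma 19, $Q$ realizes $1+1+1+1$ or $1+2+2$. So there are four terms $e_1,e_2,e_3,h$ which evaluate, in some diagram, to the standard frame on $(\mathbb Z/4)^3$. For the type $1+2+2$, use the chains $h$, $\;e_2\subseteq e_1\vee e_2$ and $e_3\subseteq e_1\vee e_3$.

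Consider the statement "if these terms form a frame, then $\delta(e_1)\le\delta(\delta(e_1))$". By Lemma 20, its conclusion means $2A\subseteq4A$. This holds for vector spaces over every field, and fails for $A=\mathbb Z/4$. ∎

## 6 Conclusion

The chase problem over a finite quiver is either solvable in polynomial time or undecidable, and the answer depends only on the underlying graph. Connected quivers fall into three classes.

| Type | Chase problem | Vector spaces suffice |
|---|---|---|
| $\mathsf A_n$, $\mathsf D_n$, $\widetilde{\mathsf A}_n$ | polynomial time | yes |
| $\mathsf E_6$ | polynomial time | no |
| all others | undecidable | no |

Sums of morphisms cannot be added to the language without losing the positive results. They express multiplication by $2$, so that Lemma 21 and the proof of Theorem 23 apply already to a single arrow $B\to A$. Two other variants are not settled here. One allows equalities between induced morphisms as atoms. The other imposes a fixed set of commutativity or vanishing hypotheses on all statements, and asks for a classification of quivers with relations.

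The commutativity procedure of Mahboubi and Piquerez [24] was implemented and verified by Guillemet, Mahboubi and Piquerez [12]. Himmel [17] gives semi-automatic tactics for exactness. Posur [26] proves lemmas by computing in free abelian categories, when their hypotheses can be presented by linear relations between paths. In our decidable cases, the hypotheses are arbitrary inclusions between terms.

The closest negative results are those of Hutchinson [18] and Lipshitz [22], to whom the reduction from semigroups through frames is due. Hutchinson [19] obtained a presentation on five generators with unsolvable word problem for lattices of submodules. Freese [7] and Herrmann [13] proved unsolvability for the free modular lattices on five and on four generators, using torsion and frames as well. Those two theorems concern abstract modular lattices; the identities of subgroup lattices are decidable [20]. That four elements can generate a frame is known, and is used with a fifth variable in [16]. We are not aware of an earlier proof of Corollary 24, or of undecidability for a quiver of finite representation type in this language.

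On the positive side, the lattices generated by chains inside a single object are classical. See Birkhoff [4] for two chains, Wille [28] for the finite cases, Herrmann, Kindermann and Wille [15] for $1+2+2$, and Herrmann [14] for lattices generated by a frame. We claim no priority for the structure of these lattices. Cutting a lattice of subobjects along Coxeter functors goes back to the perfect elements of Gelfand and Ponomarev [10], and integral forms of indecomposables were studied by Crawley-Boevey [5]. The use of Smith forms in Proposition 14 follows Hutchinson and Czédli [20]. Section 4 is close to Grandis's distributive homological algebra [11] and to the method of functorial filtrations [6]. The contribution of the present article is the classification over all finite quivers, which rests on the neutrality of the integral filtration (Proposition 12) and on the encodings of Proposition 22.
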